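# THE PRICE OF GOSSIP IN DISTRIBUTED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the gossip TD(0) scheme of Mathkar and Borkar, agents with different features bootstrap from one another's predictions. Its authors suggested that this should reduce the largest approximation error in the network. We show that it can increase this error, and determine by how much. For a fixed symmetric polling matrix and discount factor $\alpha\uparrow1$, the worst ratio of the maximum error with gossip to that without is asymptotic to $\sqrt{\kappa/(1-\alpha^2)}$, where $\kappa$ is the value of the Goemans–Williamson relaxation of the network's maximum cut. If the matrix is also positive semidefinite and the chain has two states, the constant is the maximum cut itself. For every admissible polling matrix and every $\alpha$, we also determine each agent's worst-case error within a factor $\sqrt2$, given the best errors that the features allow. Both results have average cost versions for centered features. Without centering, no multiplicative error bound holds for average cost.

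**Key words:** reinforcement learning; gossip; TD(0); approximation error; maximum cut

## 1 Introduction

Mathkar and Borkar (2013) introduced a distributed TD(0) algorithm in which every agent has its own features and uses a randomly polled neighbor's prediction as its target. They proved convergence and bounded the limiting errors. Their bound improves on the usual one for agents who learn alone. On this basis, and with support from simulations, they suggested that gossip should lower both the maximum error and the variance. They also remarked that the average cost bound of Tsitsiklis and Van Roy (1999) seemed hard to carry over to their scheme.

For a single agent, the error of TD(0) is well understood. (See Bertsekas (1995) for an early bad example, Yu and Bertsekas (2010) for instance-dependent bounds, and Mou et al (2020) and Amortila et al (2023) for optimal approximation factors.) Applied to the chain of agent–state pairs, such upper bounds control the mean square error over the agents. The lower bounds do not transfer, because the hard instances need not come from a prescribed network with separate features at each node. Most later work on distributed TD, such as Doan et al (2019), Sun et al (2019) and Liu and Olshevsky (2023), averages weights over common features. Hou et al (2026) allow different features and bound the error of one aggregation step. The closest work to ours remains Section 4 of Mathkar and Borkar (2013), for which we know of no matching lower bounds.

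Our main result compares the actual errors with and without gossip. On every admissible network there are two-state problems in which, as $\alpha\uparrow1$, each agent alone becomes exact, while with gossip each agent learns *half* the true value. For symmetric polling we find the exact asymptotic constant in the worst error ratio. It is the semidefinite relaxation of maximum cut: an optimal primal solution supplies the bad features, and an optimal dual solution shows that no chain and no features are asymptotically worse. For positive semidefinite polling matrices, allowing $m$ states gives exactly the relaxation of rank $m-1$. For nonsymmetric polling we determine the asymptotic ratio within a factor $\sqrt2$.

We then sharpen the Mathkar–Borkar bound to one that is attained within a factor $\sqrt2$, by all agents simultaneously, on every admissible network. It follows that their bound on the maximum error cannot be improved by more than a factor 2.

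Section 2 treats discounted cost and Section 3 average cost. Section 4 compares the bounds and takes up the variance.

## 2 Discounted cost

Let $\{X_t\}$ be a Markov chain on a finite set $S$, with transition matrix $P$, stationary distribution $\eta$ and running cost $c(x,x')$. Put $\bar c(x):=\sum_{x'}p(x,x')c(x,x')$. For $\alpha\in(0,1)$ the discounted cost is $J:=(I-\alpha P)^{-1}\bar c$. Every function on $S$ arises in this way from some $c$. We use the inner product $\langle f,g\rangle:=\sum_x\eta(x)f(x)g(x)$, for which $\|P\|\le1$.

There are $n\ge2$ agents. Agent $i$ has a feature map $\phi^i$ whose components span a space $V_i$, with orthogonal projection $\Pi_i$. At each step it independently draws an agent $j$ with probability $q(i,j)$ and sets

$$
r^i_{t+1}=r^i_t+\gamma_t\phi^i(X_t)\big[c(X_t,X_{t+1})+\alpha\phi^j(X_{t+1})^Tr^j_t-\phi^i(X_t)^Tr^i_t\big].\tag{1}
$$

The step sizes are positive and nonincreasing, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. The following assumptions of Mathkar and Borkar are in force throughout.

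- **(A1)** Each agent's features are linearly independent.
- **(A2)** $P$ is irreducible and aperiodic.
- **(A3)** The polling matrix $Q:=[[q(i,j)]]$ is *admissible*: it is irreducible, aperiodic and doubly stochastic.

The *uncoupled* algorithm is (1) with $j=i$. By Theorem 2 of Mathkar and Borkar (2013) and by Tsitsiklis and Van Roy (1997), respectively, the coupled and uncoupled predictions converge a.s. to the unique solutions of

$$
J_i=\Pi_i\Big(\bar c+\alpha P\sum_jq(i,j)J_j\Big),\qquad \hat J_i=\Pi_i(\bar c+\alpha P\hat J_i).
$$

All our results concern these limits. Define

$$
E_i:=J-J_i,\quad \hat E_i:=J-\hat J_i,\quad e_i:=\|E_i\|,\quad \hat e_i:=\|\hat E_i\|,\quad e_i^*:=\|J-\Pi_iJ\|.
$$

On tuples $f=(f_1,\dots,f_n)$, an $n\times n$ matrix acts on the agent index and an operator such as $P$ acts on each component. The two actions commute. Write

$$
[f,g]:=\frac1n\sum_i\langle f_i,g_i\rangle,\qquad |f|^2:=[f,f],\qquad |f|_A^2:=[f,Af]\quad(A\succeq0).
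$$

With $K:=\alpha P$, the errors are characterized by $J-E_i,\ J-\hat E_i\in V_i$ together with

$$
R_i:=E_i-K(QE)_i\perp V_i,\qquad \hat R_i:=(I-K)\hat E_i\perp V_i.\tag{2}
$$

For $E$, this is equivalent to

$$
E_i=(I-\Pi_i)J+\Pi_iK(QE)_i.\tag{3}
$$

The Pythagorean argument used by Mathkar and Borkar, followed by the triangle inequality, gives

$$
e_i^2\le e_i^{*2}+\alpha^2\|(QE)_i\|^2\le e_i^{*2}+\alpha^2(Qe)_i^2.\tag{4}
$$

These relations make sense for any *system*, by which we mean a Euclidean space $\mathcal H$, an operator $K$ with $\|K\|\le\alpha$, a vector $J$ and subspaces $V_i$. The errors of a system are uniquely defined, since the right side of (3) is a contraction, also when $Q$ is replaced by $I$. We prove the lemmas for systems so that they apply in Section 3 as well. An *instance* is a system that comes from a chain satisfying (A2).

Define the *price of gossip* by

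$$
\rho_m(\alpha,Q):=\sup\frac{\max_ie_i}{\max_i\hat e_i}.
$$

The supremum is over instances with at most $m$ states and $\max_i\hat e_i>0$. For $m=\infty$, any finite number of states is allowed.

Let $L:=I-Q$ and

$$
\kappa_k:=\max\Big\{\frac1{4n}\sum_{i,j}q(i,j)\|y_i-y_j\|^2:\ y_i\in\mathbb R^k,\ \|y_i\|\le1\Big\}.
$$

By double stochasticity the objective equals $\frac12[y,Ly]$. By convexity the maximum is attained at unit vectors. Thus $\kappa_1>0$ is the normalized maximum cut, i.e., the largest expected fraction of polls that cross a partition of the agents into two groups. For $k\ge n$ we have $\kappa_k=\kappa_n=:\kappa_\infty$, the relaxation of Goemans and Williamson (1995).

We begin with the example. Fix a finite $k\ge1$ and unit vectors $y_i\in\mathbb R^k$ attaining $\kappa_k$. Let $\mathcal H:=\mathbb Rv\oplus\mathbb R^k$, where $v$ is a unit vector orthogonal to $\mathbb R^k$. For $s\in(0,1)$ and $\delta\in[0,1]$, set

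$$
J:=v,\qquad \phi^i:=\sqrt{1-s^2}\,v+sy_i,\qquad Kv:=\alpha v,\qquad Ky:=\alpha(1-\delta)y\quad(y\in\mathbb R^k).\tag{5}
$$

Each agent has the single feature $\phi^i$, so $e_i^*=s$.

**Lemma 1:** In (5), take $s^2=(1-\alpha)/(2\kappa_k)$ and $0\le\delta\le1-\alpha$. As $\alpha\uparrow1$, we have $\hat e_i/s\to1$ and $J_i\to J/2$ for every $i$. Consequently $(1-\alpha^2)e_i^2/\max_j\hat e_j^2\to\kappa_k$.

**Proof:** Put $g_{ij}:=1-(1-\delta)\langle y_i,y_j\rangle$. Then $\langle\phi^i,K\phi^j\rangle=\alpha(1-s^2g_{ij})$, which has modulus at most $\alpha$. Writing $J_i=r_i\phi^i$, condition (2) becomes

$$
r_i-\alpha\sum_jq(i,j)(1-s^2g_{ij})r_j=(1-\alpha)\sqrt{1-s^2}.\tag{6}
$$

Replacing $Q$ by $I$ gives the uncoupled weight $\hat r_i=\sqrt{1-s^2}\,/(1+\alpha\delta/(2\kappa_k))$. Hence

$$
\hat e_i^2=s^2+\big(\sqrt{1-s^2}-\hat r_i\big)^2=s^2+O((1-\alpha)^2),
$$

which proves the first claim.

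Equation (6) implies $\max_i|r_i|\le1$. Any limit point of $r$ as $\alpha\uparrow1$ satisfies $Lr=0$, so it has the form $\tau\mathbf1$. Averaging (6) over $i$ and dividing by $1-\alpha$ gives

$$
\frac1n\sum_ir_i+\frac{\alpha}{2\kappa_k}\cdot\frac1n\sum_{i,j}q(i,j)g_{ij}r_j=\sqrt{1-s^2}.
$$

Since $\frac1n\sum_{i,j}q(i,j)g_{ij}\to2\kappa_k$, we obtain $2\tau=1$. Thus $J_i\to v/2$ and $e_i\to1/2$. Finally, $(1-\alpha^2)/s^2\to4\kappa_k$. $\Box$

The next four lemmas give the matching upper bounds. Put $\Delta:=E-\hat E$, and note that $\Delta_i\in V_i$.

**Lemma 2:** Let $h$ be the largest expected hitting time of the Markov chain with transition matrix $Q$. If $\max_i\hat e_i\le1$, then $\max_ie_i^2\le(1+|\Delta|)^2+h$.

**Proof:** Since $e_i^*\le\hat e_i\le1$, (4) and Jensen's inequality give $e_i^2\le1+\sum_jq(i,j)e_j^2$. So $e_{\xi_t}^2+t$ is a submartingale when $\{\xi_t\}$ moves according to $Q$. Stopping it on hitting $j$ gives $e_i^2\le e_j^2+h$ for all $i,j$. Now use $\min_je_j\le|E|\le1+|\Delta|$. $\Box$

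**Lemma 3:** Let $W=\operatorname{diag}(w_i)$ with $0<w_i\le1$. Suppose that $C:=I-W^{-1}L$ is nonexpansive for $|\cdot|_W$. Then every system satisfies

$$
(1-\alpha^2)|\Delta|^2\le|\hat E|_W^2.
$$

**Proof:** Since $Q=I-W+WC$,

$$
R-(I-W)\hat R=(I-W)(I-K)\Delta+W(I-KC)(\Delta+\hat E).
$$

By (2), the $i$th component of the left side is orthogonal to $\Delta_i$. Let $B$ be the adjoint of $KC$ for the inner product $[\,\cdot\,,W\,\cdot\,]$, and put $G:=\Delta-B\Delta$. Pairing the last display with $2\Delta$ gives

$$
0=2[\Delta,(I-W)(I-K)\Delta]+2[G,W(\Delta+\hat E)].
$$

The first term is at least $2(1-\alpha)|\Delta|_{I-W}^2\ge(1-\alpha^2)|\Delta|_{I-W}^2$. The second equals

$$
|\Delta|_W^2-|\Delta-G|_W^2+|G+\hat E|_W^2-|\hat E|_W^2.
$$

As $|\Delta-G|_W=|B\Delta|_W\le\alpha|\Delta|_W$, this is at least $(1-\alpha^2)|\Delta|_W^2-|\hat E|_W^2$. Add the two estimates. $\Box$

**Lemma 4:** There is a matrix $W$ as in Lemma 3 with $\frac1n\operatorname{tr}W\le2\kappa_\infty$. If $Q$ is symmetric, there is one with $\frac1n\operatorname{tr}W=\kappa_\infty$.

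**Proof:** For the first claim take $w_i:=1-q(i,i)$, which is positive by irreducibility. Then $C$ has zero diagonal and off-diagonal entries $q(i,j)/w_i$. It is stochastic with invariant measure $w$, hence nonexpansive by Jensen's inequality. Orthonormal vectors $y_i$ show that $\kappa_\infty\ge\frac1{2n}\operatorname{tr}W$.

For symmetric $Q$, consider the dual semidefinite programs

$$
2n\kappa_\infty=\max\{\operatorname{tr}(LX):X\succeq0,\ X_{ii}=1\}=\min\{2\operatorname{tr}W:W\text{ diagonal},\ 2W\succeq L\}.
$$

The second is the eigenvalue bound of Delorme and Poljak (1993). Both programs are strictly feasible, so both optima are attained and they coincide (Vandenberghe and Boyd, 1996). An optimal pair therefore satisfies $(2W-L)X=0$. The diagonal of this identity gives

$$
2w_i=1-\sum_jq(i,j)X_{ij}\le2.
$$

Also $2w_i\ge L_{ii}>0$. Finally, $0\preceq L\preceq2W$ shows that $W^{1/2}CW^{-1/2}=I-W^{-1/2}LW^{-1/2}$ has norm at most 1. $\Box$

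Duality does not see the dimension of $\mathcal H$. To use the dimension, we show that a large error points in a direction common to all agents, and that only disagreement orthogonal to this direction can sustain it.

**Lemma 5:** Let $Q$ be symmetric and positive semidefinite. Uniformly over systems with $\dim\mathcal H\le k+1$ and $\max_i\hat e_i\le1$,

$$
(1-\alpha^2)\max_ie_i^2\le\kappa_k+o(1)\qquad(\alpha\uparrow1).
$$

**Proof:** The constants in $O(\cdot)$ below depend only on $Q$. Since $K$ commutes with $Q^{1/2}$ and $L^{1/2}$, we have $[f,KQf]\le[f,Qf]$ and $|[f,KLg]|\le\alpha|f|_L|g|_L$. Therefore

$$
[f,(I-KQ)f+KLg]\ \ge\ |f|_L^2-\alpha|f|_L|g|_L\ \ge\ -\tfrac14|g|_L^2\tag{7}
$$

for all tuples $f,g$. Let

$$
Z:=R-\hat R=(I-KQ)\Delta+KL\hat E.
$$

By (2), $\langle\Delta_i,Z_i\rangle=0$ for each $i$. The first inequality in (7) then gives

$$
|\Delta|_L\le\alpha|\hat E|_L.\tag{8}
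$$

Write $\Delta_i=av+F_i$, where $a\ge0$, $\|v\|=1$ and $\sum_iF_i=0$. We have $|F|_L=|\Delta|_L\le1$, and the kernel of $L$ consists of the constants. Hence $\|F_i\|=O(1)$ and $e_i\le a+O(1)$. If $a\le(1-\alpha)^{-1/4}$ the claim follows, so assume the contrary.

Put $Z':=(I-KQ)F+KL\hat E$. Then

$$
Z_i=a(I-K)v+Z_i',\qquad \sum_iZ_i'=0,\qquad \|Z_i'\|=O(1).
$$

The equation $[\Delta,Z]=0$ becomes

$$
a^2\langle v,(I-K)v\rangle=-[F,Z'].\tag{9}
$$

The right side is $O(1)$. Since $\|Kv\|\le1$, we have $\|(I-K)v\|^2\le2\langle v,(I-K)v\rangle$. It follows that

$$
\|Kv-v\|=O(1/a),\qquad \|Z_i\|=O(1).
$$

Next, $0=\langle\Delta_i,Z_i\rangle=a\langle v,Z_i\rangle+\langle F_i,Z_i\rangle$ gives $\langle v,Z_i\rangle=O(1/a)$. Subtracting the average over $i$ gives $\langle v,Z_i'\rangle=O(1/a)$.

Let $f_i$ and $g_i$ be the projections of $F_i$ and $\hat E_i$ on $v^\perp$. The last estimate shows that $[F,Z']=[f,Z']+O(1/a)$. Each component of $Z'-(I-KQ)f-KLg$ is a combination of $v$ and $Kv$ with $O(1)$ coefficients. Moreover, $\langle f_i,v\rangle=0$ and $\langle f_i,Kv\rangle=O(1/a)$. Thus, by (7),

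$$
[F,Z']=[f,(I-KQ)f+KLg]+O(1/a)\ge-\tfrac14|g|_L^2-O(1/a).
$$

The $g_i$ lie in the unit ball of a space of dimension at most $k$, so $|g|_L^2\le2\kappa_k$. Since $\langle v,(I-K)v\rangle\ge1-\alpha$, (9) yields

$$
(1-\alpha^2)a^2\le2(1-\alpha)a^2\le\kappa_k+O(1/a).
$$

The claim follows from $e_i\le a+O(1)$ and $1/a<(1-\alpha)^{1/4}$. $\Box$

**Theorem 1:** Fix an admissible $Q$ and let $\alpha\uparrow1$.

(i) If $Q$ is symmetric, then
$$(1-\alpha^2)\,\rho_\infty(\alpha,Q)^2\to\kappa_\infty.$$

(ii) If $Q$ is symmetric and positive semidefinite, then for every $m\ge2$,
$$(1-\alpha^2)\,\rho_m(\alpha,Q)^2\to\kappa_{m-1}.$$

(iii) In all cases, $\liminf(1-\alpha^2)\rho_m^2\ge\kappa_{m-1}$ for $2\le m\le\infty$, and $\limsup(1-\alpha^2)\rho_\infty^2\le2\kappa_\infty$.

The lower bounds are achieved by all agents simultaneously, with a reversible chain, a constant cost and one feature per agent.

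**Proof:** For finite $m$, take $\eta$ uniform on $m$ states, $P:=\alpha I+(1-\alpha)\mathbf1\eta^T$ and $c\equiv1-\alpha$. Put $v:=\mathbf1$ and identify $\mathbf1^\perp$ with $\mathbb R^{m-1}$. This realizes (5) with $k=m-1$ and $\delta=1-\alpha$, so Lemma 1 gives the lower bounds. For $m=\infty$ use $n+1$ states.

For the upper bounds, scale the cost so that $\max_i\hat e_i=1$. Lemmas 2 and 3 give, for every $\alpha$,

$$
\rho_\infty(\alpha,Q)^2\le\left(1+\sqrt{\frac{\operatorname{tr}W}{n(1-\alpha^2)}}\right)^2+h.
$$

Lemma 4 completes (i) and (iii). Lemma 5 completes (ii). $\Box$

**Remark 1:** Goemans and Williamson (1995) proved that $\kappa_1\ge0.878\,\kappa_\infty$. For symmetric $Q$, two states therefore already give more than 93% of the asymptotic price. Still, the two-state limit is NP-hard to compute, whereas the unrestricted limit is a semidefinite program. Indeed, let $L_G$ be the Laplacian of a connected simple graph $G$ on $n$ vertices. Then $Q=I-L_G/(2n)$ satisfies the hypotheses of (ii), and $n^2\kappa_1$ is the size of a maximum cut of $G$. Computing this is NP-hard (Garey et al, 1976).

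**Remark 2:** Gossip can do harm at every discount factor. In (5), take $n=2$, $q(1,2)=q(2,1)=q\in(0,1)$, $y_2=-y_1$ and $\delta=0$. Then $\hat e_i=e_i^*=s$, and (6) gives

$$
r_1=r_2=\frac{(1-\alpha)\sqrt{1-s^2}}{1-\alpha+2\alpha qs^2}.
$$

Choose $s^2=(1-\alpha)/(2(1-\alpha+\alpha q))$, as in the extremal case of the Kantorovich inequality. Since $e_i^2=s^2+(\sqrt{1-s^2}-r_i)^2$,

$$
\frac{e_i^2}{\hat e_i^2}=1+\frac{\alpha^2q^2}{(1-\alpha)(1-\alpha+2\alpha q)}.\tag{10}
$$

The errors are continuous in $\delta$, so the two-state chains $(1-\delta)I+\delta\mathbf1\eta^T$ approach this value as $\delta\downarrow0$. For $\alpha=0.9$ and $q=1/2$, both errors grow by a factor of about 1.74. As $q\uparrow1$, (10) tends to $1/(1-\alpha^2)$, and by (4) the squared price never exceeds this. Hence $\sup_Q\rho_m(\alpha,Q)=(1-\alpha^2)^{-1/2}$ for all $\alpha$ and all $m\ge2$.

We now ask how large each agent's error can be when the best errors $e_i^*$ are prescribed. Given a nonzero $\epsilon\in[0,\infty)^n$, let $u$ solve

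$$
u_i=\sqrt{\epsilon_i^2+\alpha^2(Qu)_i^2},\qquad 1\le i\le n.\tag{11}
$$

The right side is a monotone map of $[0,\infty)^n$ and an $\alpha$-contraction in the maximum norm. So $u$ exists and is unique. It is strictly positive by irreducibility.

**Theorem 2:** Let $Q$ be admissible, $\alpha\in(0,1)$, and $\epsilon$ and $u$ as above.

(i) Every instance with $e^*\le\epsilon$ satisfies $e_i\le u_i$ for all $i$.

(ii) There are an instance with $e^*=\epsilon$ and a unit vector $v$ such that
$$e_i\ge\langle E_i,v\rangle\ge u_i/\sqrt2\qquad\text{for all }i.$$
The chain is i.i.d. on $n+1$ states, and each agent has at most two features.

(iii) Neither the constant 1 in (i) nor $1/\sqrt2$ in (ii) can be replaced by a better constant valid for all $Q,\alpha,\epsilon$.

**Proof:** (i) By (4), $e$ is a subsolution of (11). Iterating the monotone contraction gives $e\le u$.

(ii) Let $\eta$ be uniform on $n+1$ states and $P:=\mathbf1\eta^T$. With $v:=\mathbf1$ we have $Kf=\alpha\langle f,v\rangle v$. Choose $y_1,\dots,y_n$ so that $v,y_1,\dots,y_n$ are orthonormal, and set

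$$
s_i:=\frac{\epsilon_i}{\sqrt2\,u_i}\le\frac1{\sqrt2},\qquad \nu_i:=s_iv+\sqrt{1-s_i^2}\,y_i,\qquad J:=\sum_j\frac{\epsilon_j}{\sqrt{1-s_j^2}}\,y_j,
$$

$$
V_i:=\operatorname{span}\{J-\epsilon_i\nu_i,\ v-s_i\nu_i\}.
$$

Take any basis of $V_i$ as the features. Both spanning vectors are orthogonal to the unit vector $\nu_i$, so they equal $\Pi_iJ$ and $\Pi_iv$, respectively. In particular $e_i^*=\epsilon_i$. By (3), the numbers $z_i:=\langle E_i,v\rangle$ satisfy

$$
z_i=\epsilon_is_i+\alpha(1-s_i^2)(Qz)_i.\tag{12}
$$

The right side is again a monotone contraction. Put $\theta_i:=\alpha(Qu)_i/u_i\ge0$, so that $\epsilon_i^2/u_i^2=1-\theta_i^2$. At the point $u/\sqrt2$, the right side of (12) equals

$$
\frac{u_i}{\sqrt2}\Big(1-\theta_i^2+\frac{\theta_i(1+\theta_i^2)}2\Big)=\frac{u_i}{\sqrt2}\Big(1+\frac{\theta_i(1-\theta_i)^2}2\Big)\ge\frac{u_i}{\sqrt2}.
$$

Hence $z\ge u/\sqrt2$.

(iii) In Remark 2 we have $u_i=s/\sqrt{1-\alpha^2}$, and $e_i/u_i\to1$ as $\delta\downarrow0$ and $q\uparrow1$. So the constant in (i) is optimal.

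For the other constant, take $Q=\frac1n\mathbf1\mathbf1^T$ and $\epsilon=(1,0,\dots,0)$. Solving (11) gives

$$
u_1=(1-\theta^2)^{-1/2},\qquad u_j=\theta u_1\ \ (j\ge2),\qquad \theta:=\frac{\alpha}{n-(n-1)\alpha}.\tag{13}
$$

Thus $(1-\alpha^2)u_i^2\to1/n$ for all $i$ as $\alpha\uparrow1$.

Consider any system with $e^*\le\epsilon$, and let $\bar E$ and $\bar R$ be the averages of $E_i$ and $R_i$. By (2) and (3),

$$
\langle E_i,R_i\rangle=\langle(I-\Pi_i)J,R_i\rangle\le\epsilon_i\|R_i\|.
$$

Also $E_i-\bar E=R_i-\bar R$ and $\bar E-\bar R=K\bar E$. Therefore

$$
\begin{aligned}
\|R_1-\bar R\|+\|\bar R\|&\ge\sum_i\langle E_i,R_i\rangle=n\langle\bar E,\bar R\rangle+\sum_i\|R_i-\bar R\|^2\\
&\ge\frac n2(1-\alpha^2)\|\bar E\|^2+\frac n2\|\bar R\|^2+\|R_1-\bar R\|^2.
\end{aligned}
$$

Using $x-x^2\le\frac14$ and $x-\frac n2x^2\le\frac1{2n}$, we obtain $(1-\alpha^2)\|\bar E\|^2\le\frac1{2n}+\frac1{n^2}$. By (4), $e_i^2\le1+\|\bar E\|^2$. So, uniformly over such systems and for every agent,

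$$
\frac{e_i^2}{u_i^2}\le\frac12+\frac1n+o(1)\qquad(\alpha\uparrow1).
$$

Let $n\to\infty$. $\Box$

## 3 Average cost

Let $\mu^*:=\eta^T\bar c$, and let $J$ now be the solution of $J=\bar c-\mu^*\mathbf1+PJ$ with $\eta^TJ=0$. Every element of $\mathcal H_0:=\mathbf1^\perp$ arises in this way. The algorithm is (1) with $\alpha=1$ and with a running estimate of $\mu^*$ subtracted from the cost.

Suppose that no $V_i$ contains $\mathbf1$. By Theorem 4 of Mathkar and Borkar (2013) and by Tsitsiklis and Van Roy (1999), the coupled and uncoupled predictions converge a.s. to the unique $J_i,\hat J_i\in V_i$ satisfying (2) with $K=P$. The errors $e_i,\hat e_i,e_i^*$ are now measured modulo constants.

Mathkar and Borkar derive their error bound under a further assumption.

- **(A4)** The features are centered: $V_i\subset\mathcal H_0$ for all $i$.

Let $\|P\|_0$ be the norm of $P$ on $\mathcal H_0$. For $\sigma\in(0,1)$, define $\rho_m^{\rm av}(\sigma,Q)$ like $\rho_m$, using average cost instances that satisfy (A4) and $\|P\|_0\le\sigma$.

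**Theorem 3:** For this class of instances, statements (i)–(iii) of Theorem 1 hold for $\rho_m^{\rm av}$ with $m\ge3$, with $\sigma$ in place of $\alpha$ and $\kappa_{m-2}$ in place of $\kappa_{m-1}$. Theorem 2 holds with $\sigma$ in place of $\alpha$, the chain in (ii) now being a reversible chain on at most $n+3$ states.

**Proof:** Each such instance is a system on $\mathcal H_0$ with $K=P|_{\mathcal H_0}$ and $\|K\|\le\sigma$. The dimension of $\mathcal H_0$ is one less than the number of states. All the upper bounds were proved for systems, so they apply.

For the lower bounds let $\eta$ be uniform. The chain

$$
P_\sigma:=\sigma I+(1-\sigma)\mathbf1\eta^T\tag{14}
$$

acts as $\sigma I$ on $\mathcal H_0$. On $m$ states it realizes (5) inside $\mathcal H_0$, with $\delta=0$ and $k=m-2$. So Lemma 1 and Remark 2 apply.

For Theorem 2(ii), take the even $m\in\{n+2,n+3\}$ and a function $v\in\mathcal H_0$ with values $\pm1$. Set $p(x,x'):=(1+\sigma v(x)v(x'))/m$. On $\mathcal H_0$ we then have $Pf=\sigma\langle f,v\rangle v$. Since $\dim\mathcal H_0\ge n+1$, the earlier construction can be carried out there. $\Box$

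The single-agent bound of Tsitsiklis and Van Roy (1999) has two properties that the Mathkar–Borkar bound lacks. Its constant is unaffected by inserting self-loops, and it needs no centering. Neither property can be recovered under gossip.

**Theorem 4:** Let $Q$ be any admissible matrix.

(i) No finite constant $C$ gives $\max_ie_i\le C\max_ie_i^*$ for all costs, all centered features and all three-state chains (14). On these same instances $\hat e_i=e_i^*$ for every $i$.

(ii) Without (A4), there are a fixed two-state i.i.d. chain, a fixed cost with $\|J\|=1$, and a family of choices of one feature per agent, along which $\hat e_i=e_i^*=0$ but $e_i\to1$ for every $i$.

**Proof:** (i) Here $\hat R_i=(1-\sigma)\hat E_i$, so (2) gives $\hat J_i=\Pi_iJ$. Lemma 1 with $k=1$ and $\delta=0$ makes the ratio unbounded as $\sigma\uparrow1$.

(ii) Let all transition probabilities be $1/2$, let $\chi:=(1,-1)^T$, and put $c(x,x'):=\chi(x)$. Then $\mu^*=0$ and $J=\chi$. Choose nonzero reals $d_i$ with $\sum_i1/d_i=0$, and set

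$$
\phi^i:=\chi+Md_i\mathbf1,\qquad M>0.
$$

The uncoupled equation is $\langle\phi^i,(1-\hat r_i)\chi\rangle=0$. So $\hat r_i=1$, and $\hat J_i$ equals $J$ up to a constant.

With $D:=\operatorname{diag}(d_i)$, the coupled equations read $r+M^2DLDr=\mathbf1$. Multiplying by $r^T$ gives

$$
r^Tr+\frac{M^2}2\sum_{i,j}q(i,j)(d_ir_i-d_jr_j)^2=\mathbf1^Tr.
$$

Thus $r^Tr\le\mathbf1^Tr$, and $r$ stays bounded as $M\to\infty$. At any limit point, $d_ir_i$ is independent of $i$ by irreducibility. The choice of the $d_i$ then gives $\mathbf1^Tr=0$, and hence $r=0$. Therefore $e_i=|1-r_i|\to1$. $\Box$

**Remark 3:** The chains (14) differ only by inserted self-loops. For one agent this is a change of time scale. Under gossip it changes the limit, because polling continues while the state stands still.

## 4 Discussion

**1.** *Comparison with the earlier bounds:*

Let $\epsilon=e^*\ne0$, and let the superscript $(2)$ denote componentwise squares. Mathkar and Borkar prove $e_i\le b_i$, where $b^{(2)}:=(I-\alpha^2Q)^{-1}\epsilon^{(2)}$. We claim that

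$$
\frac{b_i^2}{2\max_ju_j}\le u_i\le b_i.\tag{15}
$$

Jensen's inequality in (11) gives $u^{(2)}\le\epsilon^{(2)}+\alpha^2Qu^{(2)}$, which implies the right inequality. For the left one,

$$
\epsilon_i^2=\big(u_i+\alpha(Qu)_i\big)\big(u_i-\alpha(Qu)_i\big)\le2\max_ju_j\cdot\big((I-\alpha Q)u\big)_i.
$$

Now apply the nonnegative matrix $(I-\alpha Q)^{-1}$, which dominates $(I-\alpha^2Q)^{-1}$ entrywise.

By (15), $\max_iu_i\ge\max_ib_i/\sqrt2$. The instance of Theorem 2(ii) therefore has

$$
\max_ie_i\ \ge\ \frac12\max_ib_i\ \ge\ \frac12\left(\frac{\sum_i\epsilon_i^2}{n(1-\alpha^2)}\right)^{1/2},
$$

where the last step uses double stochasticity. So for any given $Q$, $\alpha$ and $e^*$, their bound on the maximum error can be improved by at most a factor 2. No choice of network brings the guarantee below the last expression.

For individual agents the gain from (11) is unbounded. In example (13), with $\alpha$ fixed and $n\to\infty$,

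$$
u_2\sim\frac{\alpha}{(1-\alpha)n},\qquad\text{whereas}\qquad b_2=\frac{\alpha}{\sqrt{(1-\alpha^2)n}}.
$$

Mathkar and Borkar also consider the network average $\bar J:=\frac1n\sum_iJ_i$. The vector $v$ in Theorem 2(ii) is common to all agents. Hence the worst case of $\|J-\bar J\|$ lies between $\bar u/\sqrt2$ and $\bar u$, where $\bar u:=\frac1n\sum_iu_i$.

**2.** *Variance across the agents:*

Mathkar and Borkar give no formula for the variance that they plot. We take it to be $\frac1n\sum_i\|J_i-\bar J\|^2$. Under uniform polling, $Q=\frac1n\mathbf1\mathbf1^T$, this equals $|E|_L^2$. Inequality (8) used neither the dimension nor the normalization, and it gives

$$
|E|_L^2\le(1+\alpha)^2|\hat E|_L^2.
$$

So uniform gossip multiplies the variance by at most $(1+\alpha)^2$.

No smaller constant works for all $n$. On four states, take orthogonal centered functions $\chi,\chi'$ with values $\pm1$. For $\beta\in(0,1)$, let

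$$
p(x,x'):=\frac{1-\beta\chi(x)\chi(x')}4,\qquad J:=\chi,\qquad \phi^1:=\chi,\qquad \phi^j:=\chi'\quad(j\ge2).
$$

Since $K\chi=-\alpha\beta\chi$, the conditions (2) are solved by

$$
\hat E_1=0,\qquad E_1=-\frac{\alpha\beta(n-1)}{n+\alpha\beta}\,\chi,\qquad \hat E_j=E_j=\chi\quad(j\ge2).
$$

The ratio of the variances is $\big(n(1+\alpha\beta)/(n+\alpha\beta)\big)^2$. It exceeds 1 for every $n\ge2$, and tends to $(1+\alpha)^2$ as $n\to\infty$ and $\beta\uparrow1$. For average cost, the same bound holds on the class of Theorem 3 with $\sigma$ in place of $\alpha$, and the same example with $\beta=\sigma$ shows that it is sharp.

**3.** Theorem 1 leaves two constants undetermined. For nonsymmetric $Q$, our asymptotic bounds on $\rho_\infty$ differ by a factor $\sqrt2$. For symmetric $Q$ with a negative eigenvalue and $2\le m\le n$, we have shown only that the limit points of $(1-\alpha^2)\rho_m^2$ lie in $[\kappa_{m-1},\kappa_\infty]$.
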